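# When Can Statistical Query Algorithms Tolerate Attribute Noise of Variable Rate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman and Sloan asked for a general method of making learning algorithms robust against random attribute noise. We study this question for Boolean attributes when each example has its own hidden noise rate $\nu$, drawn independently from a fixed distribution on $[0,1/2]$. When that distribution is known, we answer the question completely for statistical query algorithms. All classes efficiently learnable from statistical queries remain PAC learnable in polynomial time if and only if $|\mathbf{E}[(1-2\nu)^z]|$ is at least an inverse polynomial in $|z|$ on some right half-plane. Otherwise even symmetric functions cannot be learned from polynomially many examples.

A constant positive rate fails this test. Every distribution that leaves a constant fraction of the examples clean passes it, however small the fraction, although the clean examples are not marked. If a fraction $\alpha<1/2$ is clean and the rest have rate $\nu_0\in(0,1/2)$, the worst-case cost in examples is a factor $\Theta(n^R)$, where $R=\ln\frac{1-\alpha}{\alpha}\big/\ln\frac1{1-2\nu_0}$. For one family of distributions, which contains every average rate below $1/2$, we also remove the assumption that the distribution is known. In general that assumption cannot be removed.

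## 1 Introduction

A learner that is trained on noisy records is often expected to find the rule that governs the true ones. For example, it may receive correctly diagnosed cases whose symptoms were copied down with errors, and be asked for a rule that works on accurately reported symptoms. One would like to handle such errors once and for all, by a procedure that can be attached to an existing learning algorithm.

Goldman and Sloan [11] close their study of attribute noise by asking for such a meta-algorithm, both for noise in the labels and for noise in the attributes. For labels, the standard answer is due to Kearns [14]: any algorithm that uses its data only through statistical queries can be made noise tolerant. For attributes the same statement is false when every bit of every example is flipped at one constant rate. Some statistical queries then require exponentially many examples.

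Errors in real records, however, need not be spread evenly, since some records are prepared with more care than others. We therefore let the noise rate vary from example to example. Each example receives a random rate, which the learner never sees, and its attributes are flipped independently at that rate. The model is suggested by a remark in [11, Section 5] about a noise process that spares some examples altogether.

This change has a large effect. Suppose we know that one example in a hundred is clean and that each of the others has about a quarter of its attributes flipped. We show that *every* statistical query algorithm can then be simulated with polynomial overhead (Theorem 1). In particular, halfspaces and decision lists are learnable in polynomial time under every distribution on instances. The simulation never identifies a clean example. It adds further noise to all the examples and gives them positive and negative weights.

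Our main result (Theorem 2) determines exactly which known rate distributions admit such a meta-algorithm. The answer depends on the function $\mathbf{E}[(1-2\nu)^z]$ at *complex* $z$, although the noise is specified by its values at the integers. A zero with real part $R$ forces an overhead that grows as a power of $n$, with exponent proportional to $R$. For a mixture of clean examples and one noise rate we find the overhead up to a constant factor (Theorem 3).

We then turn to unknown noise. Goldman and Sloan learn monomials at any unknown constant rate below $1/2$. For a one-parameter family of rate distributions, we learn every statistical query learnable class at any unknown average rate below $1/2$ (Theorem 4). In contrast, if a clean fraction and a noise rate are both unknown, learning can be impossible with three attributes (Theorem 5).

## 2 PAC and Statistical Query Learning

We use the PAC model of Valiant [22]. It is convenient to write bits as $\pm1$, so the instance space is $X_n=\{-1,1\}^n$. A concept is a function $c:X_n\to\{0,1\}$, and a concept class is $\mathcal C=\bigcup_n\mathcal C_n$. The oracle EX returns $(x,c(x))$, where the target $c\in\mathcal C_n$ is unknown and $x$ is drawn from an arbitrary unknown distribution $\mathbf D$.

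The error of a hypothesis is $\mathrm{err}(h)=\Pr_{x\sim\mathbf D}[h(x)\ne c(x)]$. It is always measured on clean instances. A learner must achieve error at most $\epsilon$ with probability at least $1-\delta$. Unless we say otherwise, polynomial means polynomial in $n$, $1/\epsilon$ and $1/\delta$.

A *statistical query* [14] is a function $\phi:X_n\times\{0,1\}\to[-1,1]$ together with a tolerance $\tau$. A valid answer is any number within $\tau$ of $\mathbf E_{x\sim\mathbf D}[\phi(x,c(x))]$. We call a class *SQ learnable* if a polynomial-time algorithm learns it from valid answers to queries of inverse polynomial tolerance. Queries and hypotheses are given as circuits.

Decision lists and $k$-DNF are SQ learnable [14], and so are halfspaces [2]. So are the *symmetric functions*, whose value depends only on the number $|x|$ of coordinates equal to $-1$. To learn them, estimate the expectation of $(2y-1)\mathbf 1[|x|=\ell]$ within $\epsilon/(n+1)$ for each $\ell$, and predict by its sign.

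## 3 Models of Attribute Noise

Each of the following oracles draws an example from EX, alters the instance, and reports the label correctly.

- The *uniform random attribute noise* oracle $\mathrm{URA}_\nu$ flips the bits independently, each with probability $\nu$.

- The *product random attribute noise* oracle of [11] uses a separate fixed rate for each attribute.

- The *variable-rate attribute noise* oracle $\mathrm{VRA}_W$ uses a separate random rate for each example. It draws $\nu$ from a distribution $W$ on $[0,1/2]$, independently of everything else, and then acts as $\mathrm{URA}_\nu$. The value of $\nu$ is not reported.

Our subject is $\mathrm{VRA}_W$. We exclude the case where $\nu=1/2$ with probability one. Unless stated otherwise, $W$ does not depend on $n$, and constants and exponents may depend on $W$. Put $\rho=1-2\nu$ and define
$$\Lambda(z)=\mathbf E_{\nu\sim W}[\rho^z]\qquad(\mathrm{Re}\,z>0),$$
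with $0^z=0$ and $\Lambda(0)=1$. This function is holomorphic for $\mathrm{Re}\,z>0$. We say that $W$ is *known* if the learner is given $\Lambda(1),\dots,\Lambda(n)$. Polynomially many bits of these numbers suffice for our algorithms, and we ignore the exponentially small rounding errors.

We describe noise by convolution operators. Write $xe$ for the coordinatewise product of $x,e\in X_n$. A function $\mu$ on $X_n$ is the *kernel* of the operator
$$(Mf)(x)=\sum_e\mu(e)f(xe),\qquad\text{and we set}\qquad\|M\|=\sum_e|\mu(e)|.$$
The same formula gives the action of $M$ on distributions. These operators commute, the norm is submultiplicative, and $\max|Mf|\le\|M\|\max|f|$. The parity $\chi_S(x)=\prod_{i\in S}x_i$ is an eigenfunction of $M$, with eigenvalue $\hat\mu(S)=\sum_e\mu(e)\chi_S(e)$. The triangle inequality, Cauchy–Schwarz and Parseval's identity give
$$\max_S|\hat\mu(S)|\;\le\;\|M\|\;\le\;\Big(\sum_S|\hat\mu(S)|^2\Big)^{1/2}.\tag{1}$$

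Let $F_i$ flip bit $i$, and put
$$L_i=\frac{I-F_i}2,\qquad L=\sum_{i=1}^nL_i,\qquad T_\rho=\prod_{i=1}^n\Big(\frac{I+F_i}2+\rho L_i\Big).$$
On $\chi_S$ the operator $L$ has eigenvalue $|S|$, and $T_\rho$ has eigenvalue $\rho^{|S|}$. Also $\|L\|\le n$.

The oracle $\mathrm{URA}_\nu$ applies $T_\rho$, and $\mathrm{VRA}_W$ applies $K=\mathbf E[T_\rho]$. The eigenvalues $\Lambda(|S|)$ of $K$ are positive, so $K$ is invertible. Throughout, $u$ denotes the kernel of $K^{-1}$, and
$$\kappa_n=\|K^{-1}\|=\sum_e|u(e)|\ge1 .$$

## 4 Review of Learning From Noisy Attributes

Shackelford and Volper [21] learn $k$-DNF from $\mathrm{URA}_\nu$ when $\nu$ is known. Goldman and Sloan [11] learn monomials when it is unknown, and prove that unknown product noise can be tolerated only at very small rates. Cheraghchi et al. [5] study list learning under product noise. The closest earlier meta-algorithm is that of Decatur and Gennaro [9]. It handles known noise rates for statistical queries that each inspect only logarithmically many attributes.

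Some such restriction is unavoidable at a constant rate. Bshouty, Jackson and Tamon [4] prove lower bounds for parities under attribute noise. Work on population recovery [8, 19] shows that merely estimating the probability of one given instance takes $\exp(\Omega(n^{1/3}))$ examples.

Correcting an expectation by inverting the noise is a standard idea. It is implicit in [14, 21] and explicit in Natarajan et al. [17]. Van Rooyen and Williamson [20] develop it for general noise and bound its cost by the norm of the inverse. Lemma 1 below is an instance of their method. Our contribution is to determine how that norm grows with $n$, and to show that the resulting cost is necessary.

Samples in which an unmarked fraction is noise-free have been studied in density estimation by Hesse [12] and by Lepski and Willer [16], with the dimension held fixed. For us the dependence on dimension is the whole problem. A clean fraction $\alpha$ keeps every eigenvalue of $K$ above $\alpha$, but through (1) this only gives $\kappa_n\le2^{n/2}/\alpha$. Indeed, a small lower bound on the eigenvalues of a convolution does not in general control the norm of its inverse; see Nikolski [18].

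Table 1 summarizes the results.

| Distribution of the rate | Known? | Worst-case overhead |
|---|---|---|
| A constant $\nu_0$ | yes | exponential (cf. [4]) |
| $0$ with probability $\alpha<1/2$, otherwise $\nu_0$ | yes | $\Theta(n^R)$ [§5, §7] |
| Any distribution with an atom at $0$ | yes | polynomial [§6] |
| Uniform on $[0,\nu_0]$ | yes | polynomial [§6] |
| Equal mixture of $\nu_0$ and uniform on $[0,1/2]$ | yes | not polynomial [§6] |
| $1-2\nu=V^s$, with $V$ uniform on $[0,1]$ | $s$ unknown | polynomial [§8] |
| $0$ or one other rate | no | learning impossible [§8] |

Table 1: The cost in examples of tolerating $\mathrm{VRA}_W$, for the worst SQ learnable class. Here $0<\nu_0<1/2$. The negative entries hold regardless of computation time.

## 5 Learning When a Few Examples Are Clean

We begin with the meta-algorithm itself, which is the same for every known $W$. Fourier inversion shows that $u(e)$ depends only on $\ell=|e|$:
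$$u(e)=u_\ell=2^{-n}\sum_{j=0}^n\frac1{\Lambda(j)}\sum_i(-1)^i\binom\ell i\binom{n-\ell}{j-i}.\tag{2}$$
Hence $u$ and $\kappa_n$ can be computed in polynomial time.

> **Inputs:** a query $\phi$, a tolerance $\tau$, a confidence $\delta$, and access to $\mathrm{VRA}_W$ ($W$ known).
> **Output:** an answer to the query.
>
> 1. Compute $u_0,\dots,u_n$ by (2), and $\kappa_n=\sum_\ell\binom n\ell|u_\ell|$.
> 2. **Repeat** $\lceil2\kappa_n^2\tau^{-2}\ln(2/\delta)\rceil$ times:
>    - (a) Draw $(\tilde x,y)$ from $\mathrm{VRA}_W$.
>    - (b) Choose $\ell$ with probability $\binom n\ell|u_\ell|/\kappa_n$.
>    - (c) Flip a uniformly random set of $\ell$ bits of $\tilde x$, obtaining $x'$.
>    - (d) Record $\kappa_n\,\mathrm{sgn}(u_\ell)\,\phi(x',y)$.
> 3. **Output** the average of the recorded values.

Figure 1: Algorithm A, which answers a statistical query from noisy examples.

**Lemma 1** *Algorithm A gives a valid answer with probability at least $1-\delta$. Moreover, if $W$ is known and computation time is ignored, any class can be learned from $O(\kappa_n^2\epsilon^{-2}\ln(2|\mathcal C_n|/\delta))$ examples of $\mathrm{VRA}_W$.*

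**Proof:** Write $\phi_y=\phi(\cdot,y)$. Given $(\tilde x,y)$, the recorded value has expectation $(K^{-1}\phi_y)(\tilde x)$. Given the clean example $(x,y)$, it therefore has expectation $(KK^{-1}\phi_y)(x)=\phi(x,y)$. The recorded values are independent and lie in $[-\kappa_n,\kappa_n]$, so Hoeffding's inequality [13] proves the first claim.

For the second, use one weighted sample and a union bound to estimate the error of every concept in $\mathcal C_n$ within $\epsilon/2$. Output the concept with the smallest estimate. □

It remains to bound $\kappa_n$. If a fraction $\alpha$ of the examples is clean, then $K=\alpha I+(1-\alpha)M$, where $M$ is the noise applied to the others. For $\alpha>1/2$, expanding $K^{-1}$ in powers of $M$ gives $\kappa_n\le1/(2\alpha-1)$. For $\alpha<1/2$ the terms of this series grow geometrically.

The key observation is that we need only $O(\log n)$ terms. After that many rounds of noise an instance is nearly uniform, and the upper bound in (1) loses only a constant factor on the remainder. This use of (1) is familiar from the analysis of random walks on groups.

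**Theorem 1** *Fix $0<\alpha<1/2$ and $0<\nu_0<1/2$, and put*
$$R=\frac{\ln\big((1-\alpha)/\alpha\big)}{\ln\big(1/(1-2\nu_0)\big)}.$$
*Suppose that $W$ gives probability $\alpha$ to the rate $0$ and probability $1-\alpha$ to $[\nu_0,1/2]$. Then $\kappa_n=O(n^{R/2})$. If $W$ is known, any $q$ adaptive statistical queries of tolerance $\tau$ can be answered, with probability at least $1-\delta$, from*
$$O\Big(n^R\,\frac q{\tau^2}\ln\frac{2q}\delta\Big)$$
*examples, and every SQ learnable class is PAC learnable from $\mathrm{VRA}_W$ in polynomial time.*

**Proof:** Let $a=(1-\alpha)/\alpha$ and $\rho_0=1-2\nu_0$. Then $K=\alpha(I+aM)$, where $\|M\|=1$ and the eigenvalue of $M$ on $\chi_S$ lies in $[0,\rho_0^{|S|}]$. Put
$$J=\Big\lceil\frac{\ln n}{2\ln(1/\rho_0)}\Big\rceil,$$
so that $\rho_0^{2J}\le1/n$ and $a^J\le a\,n^{R/2}$. Multiplying both sides by $K$ verifies the identity
$$K^{-1}=\frac1\alpha\sum_{j<J}(-aM)^j+(-a)^JM^JK^{-1}.\tag{3}$$
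Every eigenvalue of $K$ is at least $\alpha$. By (1),
$$\|M^JK^{-1}\|\le\frac1\alpha\Big(\sum_S\rho_0^{2J|S|}\Big)^{1/2}=\frac1\alpha\big(1+\rho_0^{2J}\big)^{n/2}<\frac2\alpha .$$
Therefore
$$\kappa_n\le\frac1\alpha\Big(\sum_{j<J}a^j+2a^J\Big)=O(n^{R/2}).\tag{4}$$
Now answer each query by Algorithm A, using fresh examples and confidence parameter $\delta/q$. □

**Remark:** The inequality in (4) also holds when $\alpha$ depends on $n$. For fixed $\nu_0$, an inverse polynomial fraction of clean examples thus gives overhead $n^{O(\log n)}$.

**Remark:** Polynomial-time simulation is also possible if $M$ is product noise with known rates in $[\nu_0,1/2]$. In the last term of (3), replace $K^{-1}$ by $\sum_{i<N}(1-\alpha)^i(I-M)^i$. By (1), this changes the operator by at most $2a^J(1-\alpha)^N/\alpha$ in norm, which is below $\tau/2$ for some $N=O(\log(2n/\tau))$. The result is a polynomial in $M$ whose coefficients have absolute sum $(2n/\tau)^{O(1)}$. Sample its terms as in Algorithm A, applying $M^j$ by adding the noise $j$ more times. Adding noise in order to cancel it also underlies the method of Cook and Stefanski [6].

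## 6 Which Rate Distributions Can Be Tolerated

In this section we treat an arbitrary distribution $W$.

**Theorem 2** *For every fixed, known $W$, the following are equivalent.*

- *(a) Every SQ learnable class is PAC learnable from $\mathrm{VRA}_W$ in polynomial time.*
- *(b) Every class with $\ln|\mathcal C_n|$ polynomial in $n$ is learnable from polynomially many examples of $\mathrm{VRA}_W$.*
- *(c) The symmetric functions are learnable from polynomially many examples of $\mathrm{VRA}_W$.*
- *(d) $\kappa_n$ is bounded by a polynomial in $n$.*
- *(e) For some integer $k\ge1$, we have $|\Lambda(z)|\ge|z|^{-k}$ whenever $\mathrm{Re}\,z\ge k$.*

Any bound $|\Lambda(z)|\ge\gamma|z|^{-A}$ on a right half-plane, with $\gamma>0$, gives (e) for large enough $k$.

The reason complex numbers appear is as follows. Let $\bar x$ be the average of the coordinates of $x$. Noise moves $\bar x$ to about $\rho\bar x$, so $|\bar x|^z$ is nearly an eigenfunction of $K$ with eigenvalue $\Lambda(z)$. This holds for every $z$ with positive real part. (The Ornstein–Uhlenbeck operator similarly has a half-plane as its $L^1$ spectrum [7].)

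Used directly, the approximation is too crude, because its error must be smaller than $1/\kappa_n$. We instead transfer the problem to polynomials on an interval, at the cost of a factor of two.

For a function on $[-1,1]$, write $\|f\|_\infty$ for its maximum modulus. We use three classical facts [10], all valid for complex-valued functions.

- *Markov's inequality.* A polynomial $f$ of degree at most $d$ satisfies $\|f'\|_\infty\le d^2\|f\|_\infty$.
- *Bernstein's inequality.* A trigonometric polynomial $g$ of degree at most $d$ satisfies $\max|g'|\le d\max|g|$.
- *Jackson's theorem.* Let $r\ge0$ be an integer and $0<\gamma\le1$. Suppose $|f^{(r)}(s)-f^{(r)}(t)|\le H|s-t|^\gamma$ on $[-1,1]$. Then for each $d>r$ some polynomial $P$ of degree at most $d$ satisfies $\|f-P\|_\infty\le A_rHd^{-r-\gamma}$, where $A_r\ge1$ depends only on $r$.

**Lemma 2** *Let $P$ be a complex polynomial of degree at most $d$, and let $Q(t)=\mathbf E[P(\rho t)]$. If $4d^2\le n$, then $\|P\|_\infty\le2\kappa_n\|Q\|_\infty$.*

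**Proof:** Let $\mathbf E_t$ denote expectation over $x\in X_n$ with independent coordinates of mean $t$. Thus $\mathbf E_t[\chi_S]=t^{|S|}$. The Bernstein operator $(Bf)(t)=\mathbf E_t[f(\bar x)]$ maps polynomials of degree at most $d$ to polynomials of degree at most $d$. We first show that on this space
$$\|Bf-f\|_\infty\le\frac{2d^2}n\|f\|_\infty.\tag{5}$$

The second derivative of $f(\cos\theta)$ with respect to $\theta$ is $(1-s^2)f''(s)-sf'(s)$, where $s=\cos\theta$. The inequalities of Bernstein and Markov therefore give
$$(1-s^2)|f''(s)|\le2d^2\|f\|_\infty .$$
Let $|t|<1$ and $\bar x\ne t$. For $s$ between $t$ and $\bar x$, concavity of $1-s^2$ gives $1-s^2\ge(1-t^2)|\bar x-s|/|\bar x-t|$. Hence
$$|f(\bar x)-f(t)-f'(t)(\bar x-t)|=\Big|\int_t^{\bar x}(\bar x-s)f''(s)\,ds\Big|\le2d^2\|f\|_\infty\frac{(\bar x-t)^2}{1-t^2}.$$
Since $\bar x$ has mean $t$ and variance $(1-t^2)/n$, taking expectations proves (5) for $|t|<1$. At $t=\pm1$ we have $(Bf)(t)=f(t)$.

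By (5), $\|f\|_\infty\le2\|Bf\|_\infty$. So $B$ is injective on this finite-dimensional space, and hence onto. Choose $f$ with $Bf=Q$ and set $g(x)=f(\bar x)$. Then $\max|g|\le2\|Q\|_\infty$ and $\mathbf E_t[g]=Q(t)$.

Applying $K^{-1}$ to $g$ divides the coefficient of $t^j$ in $\mathbf E_t[g]$ by $\Lambda(j)$. The coefficient of $t^j$ in $Q$ is $\Lambda(j)$ times that in $P$. Thus $\mathbf E_t[K^{-1}g]=P(t)$, and $|P(t)|\le\kappa_n\max|g|\le2\kappa_n\|Q\|_\infty$. □

For $\mathrm{Re}\,z>0$, let $\eta_d(z)$ be the least error with which a polynomial of degree at most $d$ approximates $|t|^z$ uniformly on $[-1,1]$.

**Lemma 3** *If $\mathrm{Re}\,z>0$ and $4d^2\le n$, then*
$$1\le2\kappa_n|\Lambda(z)|+3\kappa_n\eta_d(z).$$

**Proof:** Let $P$ be a best approximation and $\eta=\eta_d(z)$. Then $|P(1)|\ge1-\eta$. Since $\mathbf E[|\rho t|^z]=\Lambda(z)|t|^z$, the polynomial $Q$ of Lemma 2 satisfies $\|Q\|_\infty\le|\Lambda(z)|+\eta$. So $1-\eta\le2\kappa_n(|\Lambda(z)|+\eta)$, and the claim follows because $\kappa_n\ge1$. □

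Our sample lower bounds use the method of induced distributions [15] in the following form. Suppose two targets disagree on a set of $\mathbf D$-probability greater than $2\epsilon$. No hypothesis has error at most $\epsilon$ for both. If a learner succeeds on each with probability at least $3/4$, the distributions of its sample in the two cases must therefore have total variation distance at least $1/2$.

**Proof of Theorem 2:** Lemma 1 shows that (d) implies (a) and (b). Each of these implies (c), since the symmetric functions are SQ learnable and number $2^{n+1}$. Three implications remain.

*(c) implies (d).* Let $\mathbf D=|u|/\kappa_n$. Let $c$ be the indicator of $\{u>0\}$, and let $c'=1-c$. Both are symmetric by (2), and they disagree everywhere.

Write $u=u_+-u_-$ for the decomposition into positive and negative parts. Under $c$, the noisy examples with labels $1$ and $0$ have mass functions $Ku_+/\kappa_n$ and $Ku_-/\kappa_n$. Under $c'$ these are exchanged. Since $Ku$ is a unit point mass, the two distributions of a noisy example have total variation distance $1/\kappa_n$. A learner using $m$ examples at $\epsilon=\delta=1/4$ must thus have $m/\kappa_n\ge1/2$.

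*(d) implies (e).* Choose a positive integer $p$ with $\kappa_n\le n^p$ for all $n\ge2$. Put $r=2p+1$, and let $\mathrm{Re}\,z\ge r+1$. Then $|t|^z$ is $r$ times continuously differentiable, and its $r$th derivative is bounded by $|z(z-1)\cdots(z-r+1)|\le|z|^r$. Jackson's theorem gives $\eta_d(z)\le A|z|^rd^{-r}$ for $d\ge r$, where $A=A_{r-1}$. Choose
$$d=\lceil6\cdot4^pA|z|^r\rceil,\qquad n=4d^2.$$
Then $3\kappa_n\eta_d(z)\le3\cdot4^pA|z|^r/d\le1/2$. By Lemma 3,
$$|\Lambda(z)|\ge\frac1{4\kappa_n}\ge\frac1{4^{p+1}d^{2p}}\ge\gamma|z|^{-2pr}$$
for a constant $\gamma>0$ independent of $z$. This gives (e).

*(e) implies (d).* Let $\Pi_j$ be the projection onto the parities of size $j$, so that $T_\rho=\sum_j\rho^j\Pi_j$. By the product formula for $T_\rho$, its $j$th derivative at any $\rho\in[0,1]$ is a sum of $j!\binom nj$ operators of norm at most one. Taylor's theorem at $\rho=0$ therefore gives
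$$\|\Pi_j\|\le\binom nj,\qquad\Big\|\sum_{j>k}\rho^j\Pi_j\Big\|\le\binom n{k+1}\rho^{k+1}.\tag{6}$$

We split $K^{-1}=\sum_j\Pi_j/\Lambda(j)$ at $j=k$. For $j\le k$ we have $\Lambda(j)\ge\Lambda(k)\ge k^{-k}$, so these terms have total norm at most $k^k(n+1)^k$.

For the others, put $G(z)=z^{-k-2}/\Lambda(z)$. By (e), $G$ is holomorphic on a neighborhood of the half-plane $\mathrm{Re}\,z\ge k$, and $|G(z)|\le|z|^{-2}$ on that half-plane. Cauchy's formula on large half-discs gives, for each integer $j>k$,
$$G(j)=\frac1{2\pi}\int_{-\infty}^\infty\frac{G(k+i\xi)}{j-k-i\xi}\,d\xi=\int_0^1g(\rho)\,\rho^{j-k-1}\,d\rho,$$
where
$$g(\rho)=\frac1{2\pi}\int_{-\infty}^\infty G(k+i\xi)\,\rho^{-i\xi}\,d\xi .$$
The second equality uses $1/(j-k-i\xi)=\int_0^1\rho^{j-k-i\xi-1}d\rho$ and Fubini's theorem. Also $|g(\rho)|\le\frac1{2\pi}\int\frac{d\xi}{k^2+\xi^2}\le1$.

Since $1/\Lambda(j)=j^{k+2}G(j)$ and $L\Pi_j=j\Pi_j$,
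$$\sum_{j>k}\frac{\Pi_j}{\Lambda(j)}=L^{k+2}\int_0^1g(\rho)\,\rho^{-k-1}\sum_{j>k}\rho^j\Pi_j\;d\rho .$$
By (6) this has norm at most $n^{k+2}\binom n{k+1}$. Hence $\kappa_n\le k^k(n+1)^k+n^{2k+3}$. □

We call $W$ *tolerable* if it satisfies the conditions of Theorem 2.

**Corollary 1**

1. *If $W$ has an atom at $0$, it is tolerable.*
2. *If $W$ has a density of bounded variation with a positive limit at $0$, it is tolerable. An example is the uniform distribution on $[0,\nu_0]$, for $0<\nu_0\le1/2$.*
3. *If $W$ is supported on $[\nu_0,1/2]$ for some $\nu_0>0$, it is not tolerable.*
4. *The equal mixture of the uniform distribution on $[0,1/2]$ and a single rate $\nu_0\in(0,1/2)$ is not tolerable.*

**Proof:** In case 1, let the atom have mass $\alpha$. Then $|\Lambda(z)-\alpha|\le\mathbf E[\rho^{\mathrm{Re}\,z}\mathbf 1[\rho<1]]$, which tends to zero as $\mathrm{Re}\,z\to\infty$.

In case 2, let $f$ be the density of $\rho$. Integration by parts gives
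$$(z+1)\Lambda(z)=f(1^-)-\int_{(0,1)}\rho^{z+1}\,df(\rho).$$
The integral tends to zero as $\mathrm{Re}\,z\to\infty$, uniformly in $\mathrm{Im}\,z$.

In case 3, (1) gives $\kappa_n\ge1/\Lambda(n)\ge(1-2\nu_0)^{-n}$.

In case 4, put $\rho_0=1-2\nu_0$. Then $2(z+1)\Lambda(z)$ equals the entire function $\psi(z)=1+(z+1)\rho_0^z$. If $\psi$ had finitely many zeros, Hadamard's factorization theorem would give $\psi(z)=P(z)e^{bz}$ with $P$ a polynomial. As $\psi\to1$ along the positive real axis, $P$ would be constant and $\mathrm{Re}\,b=0$. But $\psi$ is unbounded on the negative real axis, a contradiction. So $\psi$ has zeros of arbitrarily large modulus. At a zero, $\rho_0^{-\mathrm{Re}\,z}=|z+1|$, so their real parts are unbounded above and (e) fails. □

In case 4 an example has no flipped bit with probability at least $\Lambda(n)\ge1/(2n+2)$. Thus an inverse polynomial fraction of clean examples does not always suffice for polynomial overhead.

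**Remark:** By de Finetti's theorem, allowing rates in all of $[0,1]$ gives every noise process whose flips form an infinite exchangeable sequence independent of the example. Theorem 2 extends to this case, with $\kappa_n=\infty$ when $K$ is singular. Condition (e) must then hold for both $\mathbf E[|\rho|^z]$ and $\mathbf E[\mathrm{sgn}(\rho)|\rho|^z]$, and no moment $\mathbf E[\rho^j]$ may vanish. The proof needs three changes. If the $j$th moment vanishes, use $\sum_{|S|=j}\chi_S$ in place of $u$ to refute (c). In Lemma 3, approximate $\mathrm{sgn}(t)|t|^z$ as well as $|t|^z$. In the last implication, treat even and odd $j$ separately, using the projections $(I\pm F_1\cdots F_n)/2$, which have norm one.

## 7 A Matching Lower Bound

We now show that no method improves the exponent in Theorem 1. The bound holds for a class with two concepts, which at constant $\epsilon$ and $\delta$ needs only a constant number of clean examples.

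**Theorem 3** *Fix $0<\alpha<1/2$ and $0<\nu_0<1/2$. Let $W$ give probability $\alpha$ to $0$ and $1-\alpha$ to $\nu_0$, and let $R$ be as in Theorem 1. Then $\kappa_n=\Theta(n^{R/2})$. Moreover, there is a class with two concepts for each large $n$, both computed by polynomial-size circuits, whose sample complexity from $\mathrm{VRA}_W$ at $\epsilon=1/5$ and $\delta=1/4$, with $W$ known, is $\Theta(n^R)$.*

**Proof:** The upper bounds follow from Theorem 1 and Lemma 1. Write $\rho_0=1-2\nu_0$, $T=T_{\rho_0}$ and $\beta=1-\alpha$.

The function $\Lambda(z)=\alpha+\beta\rho_0^z$ vanishes at $z_0=R+i\pi/\ln(1/\rho_0)$. Put $r=\lceil R\rceil-1$ and $\gamma=R-r\in(0,1]$. The $r$th derivative of $|t|^{z_0}$ is a constant times $\mathrm{sgn}(t)^r|t|^{z_0-r}$. This is continuous, and away from zero its derivative is $O(|t|^{\gamma-1})$. It therefore satisfies the hypothesis of Jackson's theorem with exponent $\gamma$, and $\eta_d(z_0)=O(d^{-R})$. Lemma 3 with $d=\lfloor\sqrt n/2\rfloor$ now gives $\kappa_n=\Omega(n^{R/2})$.

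The construction in Theorem 2 would show only that $\Omega(\kappa_n)$ examples are needed. To square this bound, we add decoy examples of both labels whose noisy versions cover the informative ones.

Let $b=\lfloor n^{1/3}\rfloor$. Write an instance as $(x,x')$, where $x$ has $n'=n-b^2$ bits and $x'$ consists of $b$ blocks of $b$ bits. Let $A_1$ be the set of $x'$ in which every block has product $1$, and $A_0$ the set in which every block has product $-1$. Let $U$, $U_0$ and $U_1$ be uniform on all $x'$, on $A_0$ and on $A_1$. Then $U(A_0\cup A_1)=2^{1-b}$. The ratio $TU_y/U$ is a product of $b$ factors $1\pm\rho_0^b$, so for large $n$,
$$TU_y\ge U/2\qquad(y=0,1).\tag{7}$$

On the first $n'$ bits, let $\iota$ be the point mass at $(1,\dots,1)$. Put $v=T\iota$, $w=K^{-1}v$ and $\omega=\sum_x|w(x)|$. Since $\beta T=K-\alpha I$, we have $\beta w=\iota-\alpha u$. Hence
$$\omega\ge(\alpha\kappa_{n'}-1)/\beta=\Omega(n^{R/2}).$$

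Both concepts $c_1$ and $c_2$ take the value $y$ when $x'\in A_y$. Elsewhere $c_1$ is the indicator of $w(x)>0$, and $c_2$ is the indicator of $w(x)\le0$. They have polynomial-size circuits because $w$ is symmetric. Let
$$\mathbf D=\frac12\cdot\frac{|w|}\omega\otimes U+\frac14\,\iota\otimes U_0+\frac14\,\iota\otimes U_1 .$$
The concepts disagree with probability $(1-2^{1-b})/2$, which exceeds $2/5$ for large $n$.

Modify the two learning problems by labeling examples from the first component of $\mathbf D$ according to the sign of $w(x)$, even when $x'\in A_0\cup A_1$. This changes an example with probability at most $2^{-b}$. Let $Q_1$ and $Q_2$ be the resulting distributions of a noisy example.

For each label $y$, the decoy component and (7) give
$$Q_2(\cdot,y)\ge\frac\beta4\,T\iota\otimes TU_y\ge\frac\beta8\,v\otimes U .$$
Noise leaves $U$ unchanged, and so maps $w\otimes U$ to $v\otimes U$. Hence
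$$|Q_1(\cdot,y)-Q_2(\cdot,y)|=\frac1{2\omega}\,v\otimes U .$$
It follows that
$$\sum\frac{(Q_1-Q_2)^2}{Q_2}\le\frac4{\beta\omega^2}\le\frac8{\omega^2}.$$
This sum bounds the Kullback–Leibler divergence of $Q_1$ from $Q_2$. By Pinsker's inequality, samples of size $m$ from the two original problems have total variation distance at most $2\sqrt m/\omega+2m2^{-b}$. A successful learner needs this to be at least $1/2$, so $m\ge\min\{\omega^2/64,\,2^b/8\}=\Omega(n^R)$. □

**Remark:** The exponent $R$ *decreases* as $\nu_0$ increases. For a fixed minority of clean examples and large $n$, the worst case is harder when the other examples are lightly damaged than when they are badly damaged.

## 8 Learning When the Noise Is Unknown

For $s\ge0$, let $W_s$ be the rate distribution for which $\rho=V^s$, with $V$ uniform on $(0,1]$. Thus $W_0$ is no noise at all, and $W_1$ is uniform on $[0,1/2]$. This family arises when bits flip at a steady pace and each record is stored for an exponentially distributed time.

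Here $\Lambda(z)=1/(1+sz)$, so the noise operator is $K_s=(I+sL)^{-1}$. The average rate $\bar\nu$ satisfies $1+s=1/(1-2\bar\nu)$ and takes every value in $[0,1/2)$.

As in [1, 11], we try increasing guesses of the noise parameter. The difficulty is to test a hypothesis without clean data. In this family, correcting for too little noise leaves a mixture of clean and noisy data with nonnegative weights. We show that a bad hypothesis cannot look nearly perfect on such a mixture.

**Theorem 4** *Every SQ learnable class can be PAC learned from $\mathrm{VRA}_{W_\sigma}$ by an algorithm that is given neither $\sigma\ge0$ nor a bound on it. With probability at least $1-\delta$, the algorithm outputs a hypothesis of error at most $\epsilon$ within time polynomial in $n$, $1/\epsilon$, $1/\delta$ and $1/(1-2\bar\nu)$.*

**Proof:** Let $\mathcal S$ be a statistical query learner for the class, run with accuracy $\eta/8$ and confidence parameter $\delta/3$, where $\eta=\epsilon/(8n)$. Let $\tau$ be an inverse polynomial lower bound on its tolerances. An *$s$-estimate* is the output of Algorithm A run as if the rate distribution were $W_s$. It uses the kernel of $I+sL$, whose norm is $1+sn$. Figure 2 gives the learner.

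> **Inputs:** $n,\epsilon,\delta$, and access to $\mathrm{VRA}_{W_\sigma}$ ($\sigma$ unknown).
> **Output:** a hypothesis.
>
> 1. Estimate the probability of each label within $\epsilon/4$. If an estimate is at most $3\epsilon/4$, output the constant hypothesis equal to the other label.
> 2. Put $\Delta=\min\{\tau/2,\eta/8\}/n$.
> 3. **Repeat for** $r=0,1,2,\dots$, with $s=r\Delta$:
>    - (a) Run $\mathcal S$, answering its queries by $s$-estimates with sampling error at most $\tau/2$. Abandon the run if it violates its time or tolerance bound.
>    - (b) If it returns $h$, compute an $s$-estimate of the query $\mathbf 1[h(x)\ne y]$ with sampling error at most $\eta/4$.
>    - (c) If this estimate is at most $\eta/2$, **output** $h$ and halt.

Figure 2: Algorithm B, which learns without knowing the noise parameter.

Allow failure probability $\delta/3$ in step 1, and $\delta/(3(r+1)(r+2))$ for all the estimates of round $r$ together. Let $r^*=\lfloor\sigma/\Delta\rfloor$. With probability at least $1-\delta$, all sampling errors are within their bounds and $\mathcal S$ does not fail on valid answers in round $r^*$. Assume this. If the algorithm halts in step 1, its error is at most $\epsilon$. Otherwise each label has probability at least $\epsilon/2$.

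We first show that the algorithm halts by round $r^*$. An $s$-estimate of $\phi$ has expectation $\mathbf E_{x\sim\mathbf D}[(K_\sigma(I+sL)\phi_{c(x)})(x)]$. Since
$$K_\sigma(I+sL)-I=(s-\sigma)K_\sigma L,$$
its bias is at most $|s-\sigma|n$. In round $r^*$ the bias is at most $\min\{\tau/2,\eta/8\}$. So all answers are valid, and $\mathrm{err}(h)\le\eta/8$. The estimate in step 3(b) is then at most $\eta/8+\eta/8+\eta/4=\eta/2$.

It remains to show that no $h$ with $\mathrm{err}(h)>\epsilon$ is accepted while $s\le\sigma$. Let $\widetilde{\mathrm{err}}(h)$ be the probability that $h$ mislabels a noisy example. We claim that $\widetilde{\mathrm{err}}(h)\ge\eta$.

1. Suppose $\sigma\le1$. No bit is flipped with probability $\mathbf E[((1+\rho)/2)^n]\ge\Lambda(n)\ge1/(2n)$, independently of the example. Hence $\widetilde{\mathrm{err}}(h)\ge\epsilon/(2n)$.

2. Suppose $\sigma>1$. Then $\rho\le1/(2n)$ with probability at least $1/(2n)$. In that event, whatever the clean instance, each noisy instance has probability at least $2^{-n}(1-\rho)^n\ge2^{-n}/2$. At each instance $h$ disagrees with one of the labels, and that label has probability at least $\epsilon/2$. Hence $\widetilde{\mathrm{err}}(h)\ge\epsilon/(8n)$.

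For $s\le\sigma$, write $s=\theta\sigma$ with $0\le\theta\le1$. Then $K_\sigma(I+sL)=\theta I+(1-\theta)K_\sigma$. The estimate in step 3(b) therefore has expectation
$$\theta\,\mathrm{err}(h)+(1-\theta)\,\widetilde{\mathrm{err}}(h)\ge\eta .$$
Its value is at least $3\eta/4$, so $h$ is rejected.

There are at most $1+\sigma/\Delta$ rounds, and every kernel used has norm at most $1+\sigma n$. Since $1+\sigma=1/(1-2\bar\nu)$, the time bound follows. □

For general tolerable distributions, some knowledge of $W$ is necessary. The next proof follows the pattern of [11, Theorem 2], although our noise treats all attributes alike.

**Theorem 5** *There are two tolerable rate distributions, each supported on $0$ and one other rate, and a class of two concepts on three attributes, with the following property. No algorithm that is not told which distribution is in use can learn the class with $\epsilon<1/40$ and $\delta<1/2$, from any number of examples.*

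**Proof:** Write the label $y$ as $\pm1$, and consider two learning problems.

1. The target is $x_1$, and $\mathbf D(x)=(1+\frac56x_2x_3)/8$. The rate is $0$ with probability $27/40$, and $1/2$ otherwise. Thus $\Lambda(1)=\Lambda(2)=\Lambda(3)=27/40$.

2. The target is $x_1x_2x_3$, and $\mathbf D(x)=(1+\frac9{10}x_2x_3)/8$. The rate is $0$ or $1/4$ with equal probability. Thus $\Lambda(1)=3/4$, $\Lambda(2)=5/8$ and $\Lambda(3)=9/16$.

Relative to the uniform distribution on $(x,y)$, the clean examples have densities
$$\big(1+\tfrac56x_2x_3\big)(1+yx_1)\qquad\text{and}\qquad\big(1+\tfrac9{10}x_2x_3\big)(1+yx_1x_2x_3).$$
Noise multiplies a monomial containing $j$ attributes by $\Lambda(j)$. In both problems the resulting density is
$$1+\tfrac{27}{40}\,yx_1+\tfrac9{16}\,x_2x_3+\tfrac9{16}\,yx_1x_2x_3 .$$
So the learner's output has the same distribution in both.

The targets disagree on the four instances with $x_2x_3=-1$, each of which has probability at least $1/80$ in both problems. Any hypothesis is wrong on at least two of these instances in one of the problems. Hence in one problem the error is at least $1/40$ with probability at least $1/2$. □

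## 9 Final Thoughts

We have characterized the known rate distributions under which all statistical query algorithms can be made tolerant of attribute noise. The average amount of noise does not decide the matter. Every constant positive rate, however small, is intolerable in our sense. Yet any rate distribution becomes tolerable once an arbitrarily small constant fraction of its mass is moved to zero.

### 9.1 The restriction to statistical queries

Goldman and Sloan asked about arbitrary PAC algorithms, and our efficient conversion covers only statistical query algorithms. The obstacle to going further is the same as for classification noise. Let $\mathbf D$ be uniform and let the target be the parity $\chi_S$. An example from $\mathrm{VRA}_W$ is then a uniform instance whose label has been flipped independently with probability $(1-\Lambda(|S|))/2$. Parities are efficiently PAC learnable without noise. A conversion for all PAC algorithms, under any $W$ that produces noise, would therefore learn noisy parities in polynomial time. That problem is widely believed to be hard [3]. For sample complexity no restriction is needed, by Theorem 2(b).

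### 9.2 Future research directions

Theorem 3 gives the exact exponent for a mixture of clean examples and one noise rate. We do not know the exponent for a general tolerable distribution. Both the zeros of $\Lambda$ and its rate of decay impose lower bounds.

Theorems 4 and 5 leave open which *families* of rate distributions can be handled without knowing the member in use. Particular classes may also do better than the worst case. For instance, are halfspaces efficiently learnable when both the clean fraction and the noise rate are unknown?
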